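# Critical Distortion and the Shannon-Bregman Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared Euclidean distortion, a source that meets the Shannon lower bound at a positive rate meets it at every higher rate. We ask which Bregman divergences share this *critical distortion property*, with the Shannon-Bregman lower bound in place of Shannon's. Among divergences whose scaled exponential families have densities, we prove that the property forces separability in suitable linear coordinates, and that on $\mathbb{R}^m$ it characterizes the Mahalanobis distances. The main step shows that a steep infinitely divisible exponential family with an infinitely divisible Legendre dual is a product of one-dimensional families. We also show how the property can fail. Under the hyperbolic secant divergence, the hyperbolic secant source meets the bound exactly at integer slopes, and the Cauchy source is the only one that meets it on an interval of slopes.

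## 1. Introduction

A standard way to find a rate distortion function in closed form is to show that it equals a lower bound. For squared Euclidean distortion, equality in the Shannon lower bound passes from any distortion level to all smaller ones, because a Gaussian is a mixture of narrower Gaussians. The rate distortion curve therefore splits at a single critical distortion into an explicit part and a part that must be computed (Berger, 1971; Rose, 1994).

Banerjee et al. (2004) extended the bound to Bregman divergences. They also suggested that closed forms might exist for *matched* sources, that is, sources in the exponential family associated with the divergence. In this paper, we ask whether the critical distortion survives their extension.

We prove that it survives only for separable divergences, and on $\mathbb{R}^m$ only for Mahalanobis distances (Theorem 1). These are also the only divergences on $\mathbb{R}^m$ for which the bound gives the whole curve of every matched source. The proof rests on a structure theorem for dual exponential families (Theorem 2).

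We then analyze the divergence of the hyperbolic secant family. Here the rate distortion function can touch the bound and leave it again infinitely often (Theorem 4). The Cauchy source stays on the bound at every distortion, and we obtain its rate distortion function in closed form (Theorem 3).

We first fix the class of divergences. Let $\phi$ and $\psi$ be conjugate closed convex functions on $\mathbb{R}^m$ of Legendre type (Rockafellar, 1970). Write $M=\operatorname{int}\operatorname{dom}\phi$, $\Theta=\operatorname{dom}\psi$ and $\Theta^\circ=\operatorname{int}\Theta$. We label a reproduction point by its natural parameter and set
$$d(z,\theta)=\phi(z)+\psi(\theta)-\langle z,\theta\rangle .$$
For $\theta=\nabla\phi(\mu)$, this is the Bregman divergence $d_\phi(z,\mu)$. All points of $\Theta$ are allowed as reproductions. Including the boundary points does not affect the rate distortion function of a source with a finite mean, since replacing a reproduction by the conditional mean increases neither rate nor distortion.

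The Shannon-Bregman bound uses a normalizing function at every scale. Accordingly, we call $\phi$ *admissible* if two conditions hold.

* For every $\gamma>0$, there is a positive continuous function $h_\gamma$ on $M$ with $\int_M h_\gamma(z)e^{\gamma\langle z,\theta\rangle}dz=e^{\gamma\psi(\theta)}$ for all $\theta\in\mathbb{R}^m$. With $f_\gamma=h_\gamma e^{\gamma\phi}$, the scaled family consists of the laws $P_{\gamma,\theta}$ with densities
$$p_{\gamma,\theta}(z)=f_\gamma(z)e^{-\gamma d(z,\theta)},\qquad\theta\in\Theta .$$
* For $\theta\in\Theta^\circ$, each $P_{\gamma,\theta}$ has finite Bregman information $I_\phi=E[d_\phi(Z,EZ)]$.

For $\theta\in\Theta^\circ$, the law $P_{\gamma,\theta}$ has mean $\nabla\psi(\theta)$ and covariance $\nabla^2\psi(\theta)/\gamma$. A *Laplace transform* always means a function $z\mapsto\int e^{\langle t,z\rangle}\sigma(dt)$ with $\sigma$ a positive measure. Rates are in nats.

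## 2. Contact with the Shannon-Bregman Lower Bound

Let $\phi$ be admissible. A *source* is a density $p$ on $M$ such that the positive part of $\log(f_\gamma/p)$ is $p$-integrable for every $\gamma$. Every density with finite Bregman information is a source, since $\log(f_\gamma/p)=\gamma d(\cdot,\theta)+\log(p_{\gamma,\theta}/p)$.

The rate distortion function $R(D)$ is the infimum of $I(Z;\vartheta)$ over reproductions $\vartheta$ with $E\,d(Z,\vartheta)\le D$. It is convex and nonincreasing. The Shannon-Bregman lower bound is
$$R_L(D)=\sup_{\gamma>0}\{A(\gamma)-\gamma D\},\qquad A(\gamma)=E\log\frac{f_\gamma(Z)}{p(Z)} .$$
Suppose that a joint law $J$ of $(Z,\vartheta)$ has finite rate, finite distortion and reproduction marginal $Q$. Expanding the logarithm gives
$$I(Z;\vartheta)+\gamma E\,d(Z,\vartheta)-A(\gamma)=\mathrm{KL}\big(J\,\big\|\,Q(d\theta)P_{\gamma,\theta}(dz)\big). \tag{2.1}$$
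In particular, $R\ge R_L$.

We define the *contact set* of the source by
$$T(p)=\Big\{\gamma>0:\ p=\int p_{\gamma,\theta}\,Q(d\theta)\text{ for some law }Q\text{ on }\Theta\Big\}.$$
By Tonelli's theorem, $\gamma\in T(p)$ if and only if $p/h_\gamma$ agrees almost everywhere with a Laplace transform. The law $Q$ is then unique, by uniqueness of Laplace transforms. We write $D_\gamma$ for the expected distortion under $Q(d\theta)P_{\gamma,\theta}(dz)$.

The next two lemmas show that $T(p)$ records where the bound is attained.

**Lemma 1** *Let $P_n=r_nP_n'$, where $P_n$ and $P_n'$ are probability measures and $r_n$ is the Laplace transform of $\sigma_n$. Suppose that $P_n\to P$ and $P_n'\to P'$ weakly, and that both limits are carried by the interior $M'$ of the convex hull of $\operatorname{supp}P'$. Then a subsequence of $\sigma_n$ converges vaguely to a measure whose Laplace transform $r$ satisfies $P=rP'$.*

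Proof: Let $C\subset M'$ be compact. There is $c>0$ such that, for large $n$, every open half-space whose boundary meets $C$ has $P_n'$-measure at least $c$. Otherwise, a limit of such half-spaces would be $P'$-null, although its boundary meets $M'$.

By convexity, $r_n\ge r_n(z)$ on some open half-space with $z$ on its boundary. Hence $r_n\le1/c$ on $C$ for large $n$. These local bounds give a vaguely convergent subsequence of $\sigma_n$, and they make $e^{\langle t,z\rangle}$ uniformly integrable for $z$ in compact subsets of $M'$. So $r_n\to r$ locally uniformly along the subsequence. Testing against continuous functions with compact support in $M'$ gives $P=rP'$. ∎

Taking $P_n'=P_{\gamma_n,\theta_0}$ with $\theta_0\in\Theta^\circ$ shows that $T(p)$ is closed in $(0,\infty)$.

**Lemma 2** *(a) If $\gamma\in T(p)$, then $0<D_\gamma<\infty$ and*
$$R(D_\gamma)=R_L(D_\gamma)=A(\gamma)-\gamma D_\gamma .$$
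*The map $\gamma\mapsto D_\gamma$ is strictly decreasing on $T(p)$.*

*(b) If $p$ has finite Bregman information, $D>0$ and $R(D)=R_L(D)>0$, then $D=D_\gamma$ for some $\gamma\in T(p)$.*

Proof: (a) Under $Q(d\theta)P_{\gamma,\theta}(dz)$, the information density is $\log(f_\gamma/p)-\gamma d$. Its negative part is integrable, as for any information density. Hence both distortion and rate are finite. The distortion is positive because $d(\cdot,\theta)$ has at most one zero in $M$. The right side of (2.1) vanishes, which gives the equalities.

The line $A(\gamma)-\gamma D$ thus supports $R$ at $D_\gamma$, so $D_\gamma$ is nonincreasing in $\gamma$. Suppose that $D_\beta=D_\gamma$. Applying (2.1) at slope $\gamma$ to the joint law for $\beta$ gives $P_{\beta,\theta}=P_{\gamma,\theta}$ for some $\theta$. The two scaled families then coincide. Comparing covariances at a common mean gives $\beta=\gamma$.

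(b) We have $R(I_\phi)=0$, so $D<I_\phi$. Also $R(D/2)<\infty$, because $E\min_{j\le N}d(Z,\theta_j)\to0$ for any dense sequence $\theta_j$ in $\Theta^\circ$.

Choose $\gamma_n$ with $A(\gamma_n)-\gamma_nD\to R(D)$. These lines lie below $R$ at $D/2$ and at $I_\phi$, so we may assume $\gamma_n\to\gamma\in(0,\infty)$. Choose joint laws $J_n$ with distortion at most $D$, rates tending to $R(D)$, and reproduction marginals $Q_n$. By (2.1) and Pinsker's inequality, the total variation distance between $J_n$ and $Q_n(d\theta)P_{\gamma_n,\theta}(dz)$ tends to zero.

Fix $\theta_0\in\Theta^\circ$. In the variable $t=\gamma_n(\theta-\theta_0)$, the latter law has the form $e^{\langle t,z\rangle}P_{\gamma_n,\theta_0}(dz)\sigma_n(dt)$. Lemma 1 shows that $\gamma\in T(p)$ and that a subsequence of $J_n$ converges weakly to the joint law of part (a).

Distortion and mutual information are lower semicontinuous, so $D_\gamma\le D$ and $R(D_\gamma)\le R(D)$. Since $R$ is convex and reaches zero, it is strictly decreasing where it is positive. Hence $D_\gamma=D$. ∎

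### 2.1. The Critical Distortion Property

We say that $d_\phi$ has the *critical distortion property* if, for every source with finite Bregman information, $R(D_0)=R_L(D_0)>0$ implies $R=R_L$ on $(0,D_0)$.

**Lemma 3** *The following are equivalent.*

*(i) $d_\phi$ has the critical distortion property.*

*(ii) Every matched source $p_{\beta,\theta}$, with $\beta>0$ and $\theta\in\Theta^\circ$, satisfies $R=R_L$ on $(0,I_\phi)$.*

*(iii) $h_\beta/h_\gamma$ is a Laplace transform on $M$ whenever $0<\beta<\gamma$.*

Proof: Let $p$ have finite Bregman information and let $\beta\in T(p)$. We claim that
$$R=R_L\text{ on }(0,D_\beta)\iff[\beta,\infty)\subseteq T(p). \tag{2.2}$$
Suppose that the right side holds and $0<D<D_\beta$. Then $R$ has a supporting line at $D$ of slope $-\gamma\le-\beta$. By Lemma 2(a), the supporting line of that slope is $A(\gamma)-\gamma D$, so $R(D)=R_L(D)$.

Conversely, $R$ is positive on $(0,D_\beta)$. If the left side holds, Lemma 2(b) shows that the values $D_\gamma$ cover this interval. The set $T(p)$ is closed and $D_\gamma$ is positive and strictly decreasing. So $T(p)\cap[\beta,\infty)$ has neither a gap nor a largest element. This proves (2.2).

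Products of Laplace transforms are Laplace transforms. Hence (iii) gives the right side of (2.2) for every $\beta\in T(p)$. This yields (i) by Lemma 2(b). It also yields (ii), since the source $p_{\beta,\theta}$ has $D_\beta=I_\phi$. Applying (2.2) to that source shows that (ii) implies (iii).

Finally, assume (i), and take distinct $\theta,\theta'\in\Theta^\circ$. The source $(1-\epsilon)p_{\beta,\theta}+\epsilon p_{\beta,\theta'}$ meets the bound at $D_\beta$ with positive rate. By (2.2), its contact set contains every $\gamma>\beta$. Letting $\epsilon\to0$ and using Lemma 1 gives (iii). ∎

## 3. Divergences with a Critical Distortion

We can now state the main result.

**Theorem 1** *Let $\phi$ be admissible, and suppose that $d_\phi$ has the critical distortion property. Then, after an invertible linear change of coordinates,*
$$\phi(z)=\phi_1(z_1)+\dots+\phi_m(z_m),$$
*where each $\phi_i$ either is quadratic on $\mathbb{R}$ or has a half-line as its domain. For admissible $\phi$ with $M=\mathbb{R}^m$, the conditions of Lemma 3 hold if and only if $d_\phi$ is a Mahalanobis distance.*

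The proof has three steps. We show that $\phi$ is itself the log-partition function of an infinitely divisible family, that this forces separability, and that no nonquadratic factor can live on the whole line.

### 3.1. Infinite Divisibility of the Dual Family

**Lemma 4** *If condition (iii) of Lemma 3 holds, then $e^{\tau\phi}$ is a Laplace transform on $M$ for every $\tau>0$.*

Proof: Fix $\mu\in M$ and put $\theta=\nabla\phi(\mu)$. The likelihood ratio
$$\ell_\beta=\frac{p_{\beta,\theta}}{p_{\beta+\tau,\theta}}=\frac{f_\beta}{f_{\beta+\tau}}\,e^{\tau d(\cdot,\theta)}$$
is a Laplace transform, and so is convex. It has mean one under $P_{\beta+\tau,\theta}$, so Jensen's inequality gives $\ell_\beta(\mu)\le1$. As $\mu$ is arbitrary, $f_\beta\le f_{\beta+\tau}$ on $M$.

Consequently $0\le\ell_\beta\le e^{\tau d(\cdot,\theta)}$. Near $\mu$, the convex functions $\ell_\beta$ therefore have a Lipschitz constant $C$ independent of $\beta$. For a small ball $B$ of radius $\epsilon$ about $\mu$,
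$$|P_{\beta,\theta}(B)-\ell_\beta(\mu)P_{\beta+\tau,\theta}(B)|\le C\epsilon .$$
Both probabilities tend to one as $\beta\to\infty$, by Chebyshev's inequality. Hence $\ell_\beta(\mu)\to1$.

The Laplace transforms $h_\beta/h_{\beta+\tau}=e^{\tau\phi}f_\beta/f_{\beta+\tau}$ are thus bounded by $e^{\tau\phi}$ and converge to it pointwise. As in the proof of Lemma 1, the limit is a Laplace transform. ∎

### 3.2. Separability Theorem

By admissibility, $e^{\tau\psi}$ is also a Laplace transform for every $\tau>0$. The next theorem uses only these two facts and does not assume densities.

**Theorem 2** *Let $\phi$ and $\psi$ be conjugate functions of Legendre type. Suppose that, for every $\tau>0$, the functions $e^{\tau\phi}$ and $e^{\tau\psi}$ are Laplace transforms on $M$ and $\Theta^\circ$ respectively. Then, in suitable linear coordinates, $M$ is a product of intervals and $\phi(z)=\sum_i\phi_i(z_i)$. Each $\phi_i''$ is either constant or the Laplace transform of a measure on $(0,\infty)$.*

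Proof: After recentering at an interior point, each of $\phi$ and $\psi$ is the cumulant generating function of an infinitely divisible law. The Lévy-Khintchine formula holds wherever such a function is finite (Sato, 1999, Theorem 25.17). Differentiating it twice gives
$$\nabla^2\phi(z)=S+\int tt^{\top}e^{\langle t,z\rangle}\nu(dt),\qquad
\nabla^2\psi(\theta)=S'+\int xx^{\top}e^{\langle x,\theta\rangle}\nu'(dx), \tag{3.3}$$
where $S,S'$ are positive semidefinite and $\nu,\nu'$ are positive measures on $\mathbb{R}^m\setminus\{0\}$.

We first show that, for all $t\in\operatorname{supp}\nu$ and $x\in\operatorname{supp}\nu'$,
$$\langle t,x\rangle\le0,\qquad S't=0,\qquad Sx=0. \tag{3.4}$$
Let $U$ be a small ball about a point of $\operatorname{supp}\nu$, with $\nu$-mass $\lambda>0$ and barycenter $\bar t$. By (3.3), the function $\phi(z)-\int_Ue^{\langle t,z\rangle}\nu(dt)$ is convex on $M$, so it has an affine minorant $\langle a,z\rangle-b$. Jensen's inequality gives
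$$\phi(z)\ge\lambda e^{\langle\bar t,z\rangle}+\langle a,z\rangle-b .$$
Taking conjugates, $\psi(a+s\bar t)\le b+s\log(s/\lambda)-s$ for $s\ge0$.

Let $\theta_1$ be the midpoint of $a$ and a point of $\Theta^\circ$. By convexity, the ray $\theta_1+s\bar t$ lies in $\Theta^\circ$, and $\psi$ grows at most like $s\log s$ along it. By (3.3), its second derivative along this ray is at least the constant
$$\langle\bar t,S'\bar t\rangle+\int_{\langle x,\bar t\rangle>0}\langle x,\bar t\rangle^2e^{\langle x,\theta_1\rangle}\nu'(dx).$$
This constant must therefore vanish. Shrinking $U$ proves the first two assertions of (3.4). Exchanging $\phi$ and $\psi$ proves the third.

Let $K$ and $L$ be the closed convex cones generated by $\operatorname{supp}\nu$ and $-\operatorname{supp}\nu'$. Fix $z_0\in M$ and put $H=\nabla^2\phi(z_0)$, so that $H^{-1}=\nabla^2\psi(\nabla\phi(z_0))$. Equations (3.3) and (3.4) give $H^{-1}K\subseteq L$.

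The cone $K$ contains no line. Indeed, if $\pm t\in K$, then $t$ is orthogonal to $L$, so $\langle t,H^{-1}t\rangle=0$ and $t=0$. Hence $K$ is generated by its extreme rays. Choose a basis $t_1,\dots,t_k$ of its span from these rays, with $k=0$ if $\nu=0$. Put $x_i=H^{-1}t_i\in L$. Since $Sx_i=0$,
$$t_i=Hx_i=\int t\,\langle t,x_i\rangle e^{\langle t,z_0\rangle}\nu(dt).$$
The weights in this integral are nonnegative, and $t_i$ lies on an extreme ray of $K$. Therefore $\nu$-almost every $t$ with $\langle t,x_i\rangle\ne0$ is a positive multiple of $t_i$. Since $H^{-1}$ is positive definite, every nonzero $t$ in the span of $K$ has $\langle t,x_i\rangle\neq0$ for some $i$. So $\nu$ is carried by the $k$ rays through $t_1,\dots,t_k$.

The range of $S$ is orthogonal to every $x_i$, so it meets the span of $K$ only at zero. These two subspaces together span $\mathbb{R}^m$, because $H$ is invertible. We can therefore write $S=\sum_{i>k}t_it_i^{\top}$, where $t_1,\dots,t_m$ is a basis.

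In the coordinates $z_i=\langle t_i,z\rangle$, the Hessian of $\phi$ in (3.3) is diagonal. Its $i$th entry depends only on $z_i$ and has the stated form. Thus $\phi=\sum_i\phi_i(z_i)$ on $M$, and this sum is smooth on the product of the coordinate projections of $M$. Since $|\nabla\phi|\to\infty$ at the boundary of $M$, the set $M$ equals that product. ∎

### 3.3. Factors on the Whole Line

It remains to exclude a nonquadratic factor with domain $\mathbb{R}$. We rescale it toward $\phi(z)=e^z$, whose exponential family is generated by the Landau distribution.

**Lemma 5** *Let $\phi$ be finite on $\mathbb{R}$, with $\phi''$ the Laplace transform of a nonzero measure on $(0,\infty)$. Suppose that for every $\gamma>0$ there are laws $P_{\gamma,\theta}$ with cumulant generating functions $u\mapsto\gamma(\psi(\theta+u/\gamma)-\psi(\theta))$. Then some $P_{\beta,\theta}$ with $\theta\in\Theta^\circ$ is not a mixture of the laws $P_{2\beta,\theta'}$.*

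Proof: Suppose that all of them are such mixtures. Since $\phi''$ is log-convex and $\phi'''>0$, the continuous function $\rho=\phi''/\phi'''$ is positive and nonincreasing.

For each $n\ge2$, there is a point $z$ with
$$\rho(z+n\rho(z))\ge(1-1/n)\rho(z).$$
Otherwise, iterating $z\mapsto z+n\rho(z)$ would give a bounded sequence along which $\rho\to0$. For such a point, put $\rho_n=\rho(z)$, $z_n=z+n\rho_n/2$ and $c_n=1/(\rho_n^2\phi''(z_n))$.

Let $\phi_n(s)$ be $c_n\phi(z_n+\rho_ns)$ plus the affine function that makes $\phi_n(0)=\phi_n'(0)=1$. Then $\phi_n''(0)=1$, and
$$1\le(\log\phi_n'')'(s)\le\frac{n}{n-1}\qquad\text{for }|s|\le n/2 .$$
Hence $\phi_n$ and $\phi_n'$ tend to $e^s$ locally uniformly. The conjugates $\psi_n$ converge on $(0,\infty)$ to $\psi_\infty(y)=y\log y-y$.

For $\gamma=1,2$, let $P^n_\gamma$ be the law of $(Z-z_n)/\rho_n$ under $P_{\gamma c_n,\phi'(z_n)}$. Its cumulant generating function is $\gamma(\psi_n(1+u/\gamma)+1)$. It therefore converges weakly to a law $P_\gamma^\infty$ whose cumulant generating function is $\gamma(\psi_\infty(1+u/\gamma)+1)$ for $u>-\gamma$.

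The derivative of this function is $\log(1+u/\gamma)$. It takes every real value, so the support of $P^\infty_\gamma$ has convex hull $\mathbb{R}$. It diverges at $-\gamma$, so the cumulant generating function is infinite for $u<-\gamma$.

By assumption, $dP_1^n/dP_2^n$ is a Laplace transform. By Lemma 1, so is $dP_1^\infty/dP_2^\infty$. Write it as $e^{-1}\int e^{(t-1)z}\sigma(dt)$. Integrating $e^{(y-1)z}$ against $P_1^\infty$ gives a finite result for every $y>0$. Hence $\sigma$ is carried by $[0,\infty)$, and
$$e^{\psi_\infty(y)}=\int e^{2\psi_\infty((y+t)/2)}\sigma(dt). \tag{3.5}$$
Integrating $ze^{(y-1)z}$ instead inserts a factor $\log y$ on the left and a factor $\log((y+t)/2)$ on the right. Subtracting $\log(y/2)$ times (3.5), we obtain
$$e^{\psi_\infty(y)}\log2=\int\log(1+t/y)\,e^{2\psi_\infty((y+t)/2)}\sigma(dt).$$
As $y\downarrow0$, the left side stays bounded, while the integrand tends to infinity for every $t>0$. By Fatou's lemma, $\sigma$ is carried by $\{0\}$. The right side is then zero, which is a contradiction. ∎

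Proof of Theorem 1: Lemmas 3 and 4 allow us to apply Theorem 2. In the resulting coordinates, $\psi$ is also separable, so each $P_{\gamma,\theta}$ is a product measure. Taking marginals shows that the mixture property in Lemma 3(iii) passes to each factor.

By Lemma 5, a nonquadratic factor cannot have domain $\mathbb{R}$. Its second derivative is increasing, so its derivative cannot diverge at a finite left endpoint. Its domain is therefore a half-line.

If $M=\mathbb{R}^m$, all factors are quadratic. Conversely, if $\phi$ is quadratic, then $h_\beta/h_\gamma\propto e^{(\gamma-\beta)\phi}$ is the Laplace transform of a Gaussian measure. ∎

Half-line factors do occur. For the Itakura-Saito distance, $h_\beta/h_\gamma\propto z^{\beta-\gamma}$ is a Laplace transform on $(0,\infty)$.

## 4. The Hyperbolic Secant Divergence

We now examine how the property fails for a classical family on $\mathbb{R}$. Let
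$$\phi(z)=z\arctan z-\tfrac12\log(1+z^2),\qquad\psi(\theta)=-\log\cos\theta,\quad|\theta|<\pi/2 .$$
This is the family with variance function $1+\mu^2$ (Morris, 1982). It is admissible, and with $w=(1+iz)/2$,
$$h_\gamma(z)=\frac{\gamma\,2^{\gamma-2}}{\pi\Gamma(\gamma)}\,\Gamma(\gamma w)\,\Gamma(\gamma(1-w)). \tag{4.6}$$
In particular, $p_{1,0}(z)=1/(2\cosh(\pi z/2))$. We use Cauchy's classical integral
$$\int_{-\pi/2}^{\pi/2}e^{x\theta}\cos^a\theta\,d\theta=\frac{\pi\,\Gamma(a+1)}{2^a\,\big|\Gamma\big(1+\frac{a+ix}{2}\big)\big|^2},\qquad a>-1,\ x\in\mathbb{R}. \tag{4.7}$$

**Theorem 3** *The Cauchy source $p(z)=1/(\pi(1+z^2))$ satisfies $R(D)=R_L(D)$ for every $D>0$. Its rate distortion curve is*
$$D_\gamma=\frac{\Gamma'(\gamma+1)}{\Gamma(\gamma+1)}-\log\gamma,\qquad
R(D_\gamma)=\log\Gamma(\gamma+1)+\gamma-\gamma\,\frac{\Gamma'(\gamma+1)}{\Gamma(\gamma+1)},\qquad\gamma>0 .$$
*At every point, it is achieved by a reproduction $\tan\vartheta$ with the same Cauchy law.*

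Proof: Put $G_\gamma(z)=\int_{-\pi/2}^{\pi/2}e^{\gamma\theta z}\cos^\gamma\theta\,d\theta$. Equations (4.6) and (4.7) give
$$h_\gamma(z)G_\gamma(z)=\frac1{1+z^2}. \tag{4.8}$$
Thus every $\gamma$ lies in $T(p)$, with $Q$ uniform on $(-\pi/2,\pi/2)$.

Let $B(s)=\log\Gamma(s)-(s-\frac12)\log s+s-\frac12\log2\pi$ be the remainder in Stirling's formula. It is bounded and analytic on each half-plane $\operatorname{Re}s\ge c>0$. Since $\phi(z)=-\operatorname{Re}[2w\log 2w]$, equation (4.6) becomes
$$\log f_\gamma(z)=\tfrac12\log\frac{\gamma}{2\pi(1+z^2)}-B(\gamma)+2\operatorname{Re}B(\gamma w).$$
The Cauchy density is the Poisson kernel of the lower half-plane at $z=-i$, where $w=1$. Hence $E\operatorname{Re}B(\gamma w)=B(\gamma)$. Also $E\log(1+Z^2)=\log4$. So $p$ is a source, and
$$A(\gamma)=\tfrac12\log(2\pi\gamma)+B(\gamma)=\log\Gamma(\gamma+1)+\gamma-\gamma\log\gamma .$$
By Lemma 2(a), the function $\gamma'\mapsto A(\gamma')-\gamma'D_\gamma$ is maximal at $\gamma$. Thus $D_\gamma=A'(\gamma)$, which gives both formulas. As $\gamma$ varies, $D_\gamma$ covers $(0,\infty)$. ∎

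### 4.1. Contact at Isolated Slopes

For every other source, the contact set is discrete.

**Theorem 4** *(a) If $p$ is not the standard Cauchy density, then $T(p)$ is either empty or an infinite subset of $\{c,2c,3c,\dots\}$ for some $c>0$.*

*(b) For $\beta\ge1$ and $|\theta|<\pi/2$,*
$$T(p_{\beta,\theta})=\{\beta,2\beta,3\beta,\dots\}.$$
*On $(0,I_\phi]$, this source satisfies $R(D)=R_L(D)$ exactly at the points $D_\beta>D_{2\beta}>\cdots$, which tend to zero.*

Proof: (a) Let $\gamma\in T(p)$. Then $p=h_\gamma r$, where $r$ is the Laplace transform of a finite measure on $[-\gamma\pi/2,\gamma\pi/2]$. So $r$ is entire, and
$$|r(z)|\le r(0)e^{\gamma\pi|\operatorname{Re}z|/2}.$$
By (4.6), $p$ has a meromorphic extension to $\mathbb{C}$. Its poles are simple and lie among the points $\pm i(1+2j/\gamma)$, $j=0,1,\dots$. The extension does not depend on the choice of $\gamma$. If it has a pole at $\pm i(1+2/c)$ for some $c>0$, then every element of $T(p)$ is an integer multiple of $c$.

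Suppose that it has no poles other than $\pm i$. Then $q(z)=(1+z^2)p(z)$ is entire, and $q=r/G_\gamma$ by (4.8). An entire quotient of functions of exponential type has exponential type (Levin, 1996). Moreover,
$$1/G_\gamma(z)\propto\Gamma(1+\gamma w)\,\Gamma(1+\gamma(1-w)).$$
On the real axis, Stirling's formula bounds this by a constant times $(1+|z|)^{\gamma+1}e^{-\gamma\pi|z|/2}$. On the line $\operatorname{Re}z=1$, we have $\operatorname{Im}w=1/2$, and the reflection and Stirling formulas bound it by a constant times $(1+|z|)^{\gamma+1}$.

Thus $q$ has polynomial growth on both lines. The Phragmén-Lindelöf principle extends this bound to the four quadrants between them, so $q$ is a polynomial. Since $p$ is integrable, $q$ is constant. Then $p$ is the Cauchy density, which was excluded.

To see that $T(p)$ is infinite, we use Gauss's multiplication formula. For real $z$ and an integer $k\ge2$, it gives
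$$\frac{h_\gamma(z)}{h_{k\gamma}(z)}\propto\prod_{j=1}^{k-1}\frac1{|\Gamma(\gamma w+j/k)|^2}. \tag{4.9}$$
By (4.7), the $j$th factor is a Laplace transform when $a=\gamma+2j/k-2>-1$. This always holds for $k=2$, so $T(p)$ is closed under doubling.

(b) The density $p_{\beta,\theta}$ has a pole at $i(1+2/\beta)$, so its contact slopes are multiples of $\beta$. For $\gamma=\beta\ge1$, every factor in (4.9) is a Laplace transform, so every multiple occurs. Lemma 2 identifies the distortions at which equality holds. They tend to zero because $R$ is finite on $(0,\infty)$ and the slopes of its supporting lines at these points diverge. ∎

In part (b), the optimal reproduction at $D_{k\beta}$ has a density for every $k\ge2$, since (4.9) is the transform of a convolution of densities. Banerjee et al. (2004, Theorem 2) state that an accumulation point of the optimal support forces $R(D)=R_L(D)$. By that result, the optimal support is discrete between consecutive contacts. As the distortion decreases, it alternates infinitely often between a continuum and a discrete set.

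## 5. Related Work

The lower bound and the correspondence between rate distortion and scaled exponential mixtures are due to Banerjee et al. (2004). Identity (2.1) is a population form of that correspondence. Lemma 2 adapts the classical equality condition for difference distortions (Berger, 1971, Theorem 4.3.1).

Equality in Shannon-type bounds has been studied for particular distortions. Rose (1994) treated squared error. Buzo et al. (1986) and Watanabe (2020) treated the Itakura-Saito distance. Dytso et al. (2018) determined when generalized Gaussian sources attain the bound under power distortions. Verdú (2023) and Ezzeddine et al. (2026) considered Cauchy sources under logarithmic difference distortions, which differ from the divergence of Theorem 3. For general scalar Bregman losses, Zou et al. (2026) analyzed the first phase transition near zero rate. We know of no earlier result that determines the divergences on $\mathbb{R}^m$ for which equality passes to all smaller distortions.

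Letac (2022) introduced the duality under which $e^\phi$ and $e^\psi$ are both Laplace transforms. He identified the Landau and Poisson families as duals, showed that the hyperbolic secant family has no dual, and gave a one-dimensional criterion for a dual to be infinitely divisible. The preprint arXiv:2612.46689 studies this duality for the multivariate simple quadratic families. Lemma 4 connects the duality to rate distortion, and Theorem 2 applies in every dimension with no assumption on the variance function.

The choice of rescaling points in Lemma 5 is the Borel-type growth argument familiar from Wiman-Valiron theory. The mixture identity (4.8) is a restatement of Cauchy's integral.

## 6. Discussion

On $\mathbb{R}^m$, a single transition to an analytic solution is guaranteed for all sources only under Mahalanobis distortion. For other divergences, a deterministic annealing procedure that reaches the Shannon-Bregman bound cannot assume that it will remain there.

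Two questions are left open. First, a separable divergence with admissible factors has the critical distortion property exactly when each factor does. Theorem 1 therefore points to half-line divergences as the remaining case, and we have not classified them. Second, Theorem 4 shows that the Cauchy source is unique for its divergence. We do not know whether, up to affine changes and scaling, any other pair of a source and a divergence on $\mathbb{R}$ meets the bound at every slope.

## References

Banerjee, A., Dhillon, I., Ghosh, J., & Merugu, S. (2004). An information theoretic analysis of maximum likelihood mixture estimation for exponential families. *21st ICML*.

Berger, T. (1971). *Rate distortion theory: A mathematical basis for data compression*. Prentice-Hall.

Buzo, A., Kuhlmann, F., & Rivera, C. (1986). Rate-distortion bounds for quotient-based distortions with application to Itakura-Saito distortion measures. *IEEE Transactions on Information Theory*, *32*, 141–147.

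Dytso, A., Bustin, R., Poor, H. V., & Shamai, S. (2018). On lossy compression of generalized Gaussian sources. *Allerton Conf. on Communication, Control and Computing*.

Ezzeddine, K., Fahs, J., & Abou-Faycal, I. (2026). On the optimal reconstruction alphabet in the rate-distortion problem for a Cauchy fidelity. arXiv:2612.26955.

*Legendre duality for simple quadratic natural exponential families*. Preprint, arXiv:2612.46689.

Letac, G. (2022). Duality for real and multivariate exponential families. *Journal of Multivariate Analysis*, *188*. arXiv:2104.05510.

Levin, B. Ya. (1996). *Lectures on entire functions*. American Mathematical Society.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Annals of Statistics*, *10*, 65–80.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Rose, K. (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Transactions on Information Theory*, *40*, 1939–1952.

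Sato, K. (1999). *Lévy processes and infinitely divisible distributions*. Cambridge University Press.

Verdú, S. (2023). The Cauchy distribution in information theory. *Entropy*, *25*, 346.

Watanabe, K. (2020). Discrete optimal reconstruction distributions for Itakura-Saito distortion measure. *IEEE ISIT* (pp. 2399–2404).

Zou, J., Shan, T., Fan, L., Gao, J., & Wang, J. (2026). The first phase transition in rate-distortion theory with Bregman losses: Support bifurcation near zero rate. arXiv:2612.40972.
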